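# The exact price of adaptation for rescaled Gaussian priors with monotone variance profiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study priors for the Gaussian sequence model with variances $a^{-1}g(i/a)$. The profile $g$ is nonincreasing and integrable, the inverse bandwidth $a$ is random, and neither $g$ nor the law of $a$ depends on the sample size $n$. Pati & Bhattacharya showed that $g(x)=e^{-x}$, with a gamma-type hyperprior, adapts to every Sobolev smoothness up to a power of $\log n$. We determine how much of this loss can be removed by changing the hyperprior or the profile. Fast posterior contraction at a single nonzero signal forces an explicit loss on every Sobolev ball, along a subsequence of sample sizes. An explicit profile with a gamma hyperprior matches this bound, constant included. It follows that no prior in the class is rate minimax at all smoothness levels, although the loss can grow arbitrarily slowly. Among the priors in the class that reach the rate $\sqrt{\log n/n}$ at some nonzero signal, the exponential-variance prior with a gamma hyperprior has the best possible Sobolev rate and constant. The lower bounds extend to rescaled stationary Gaussian processes with monotone spectral density in white noise on $[0,1]$, with a nonpolynomial signal in place of the nonzero one.

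*Keywords:* adaptation; Gaussian process; lower bound; posterior contraction; sharp constant.

## 1. Introduction

Suppose that we observe

$$X_i=\theta_i+n^{-1/2}Z_i,\qquad i=1,2,\dots,\tag{1}$$

where the $Z_i$ are independent standard normal variables and $\theta\in\ell_2$ is unknown. These are the coefficients, in an orthonormal basis, of a signal on $[0,1]$ observed in white noise. On a Sobolev ball of smoothness $\beta$, the minimax rate in $\ell_2$ is $n^{-\beta/(2\beta+1)}$ [1].

Belitser & Ghosal [2] attained this rate over a discrete set of smoothness levels by mixing Gaussian priors with polynomially decaying variances. Pati & Bhattacharya [3] used the variances $a^{-1}e^{-i/a}$ with a random $a$. For a gamma hyperprior they obtained the rate $n^{-\beta/(2\beta+1)}(\log n)^t$, $t>2\beta$, for all $\beta>0$ at once. When $\beta$ is known, exponentially decaying variances can be tuned so that no logarithm appears [4]. Block priors [5] and spike-and-slab priors [6] adapt with no logarithm. Any unavoidable loss must therefore come from learning a single bandwidth.

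Such a loss has been studied for particular priors. Van der Vaart & van Zanten [7] conjectured that a logarithm is necessary for the randomly rescaled squared exponential process. Castillo, Kerkyacharian & Picard [8] proved a sharp logarithmic lower bound for heat kernel priors with a specified family of hyperpriors, and conjectured the same phenomenon for other very smooth processes. For the prior of [3], Hadji & Szabó [9] derived further contraction rates and showed that the marginal likelihood oversmooths, so that credible balls fail to cover. Polynomial decay has a different defect. Szabó, van der Vaart & van Zanten [10] showed that learning the scale of such a prior gives the minimax rate only over a bounded range of smoothness.

In this paper we show that these two defects are cases of one trade-off, which holds for all monotone profiles and all fixed hyperpriors. Let $L$ be a concave function increasing to infinity. Informally, a prior whose squared error at some nonzero signal is of order

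$$\frac1{nL(\log n)}\exp\int_1^{\log n}\frac{ds}{L(s)}$$

must lose a factor of order $L(\log n)$ in sample size on every Sobolev ball, for infinitely many $n$. We find the exact constant and construct a profile attaining it for each $L$. The choice $L(t)=t/2$ produces precisely the prior of [3]. With a gamma hyperprior, its true logarithmic exponent is $\beta/(2\beta+1)$. Finally, we carry the lower bounds over to stationary Gaussian processes, which were linked heuristically to the sequence prior in [3].

## 2. Preliminaries

We write $\|\cdot\|$ for the $\ell_2$ norm and $e_i$ for the unit vectors. Put $\|\theta\|_\beta^2=\sum_i i^{2\beta}\theta_i^2$, let $\Theta_\beta$ be the corresponding Hilbert space, and let $\Theta_\beta(B)=\{\|\theta\|_\beta^2\le B\}$. Throughout, $\gamma=2\beta/(2\beta+1)$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

For a prior $\Pi$, define

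$$Q_n(\theta_0,\epsilon)=\mathbb E_{\theta_0}\Pi(\|\theta-\theta_0\|\le\epsilon\mid X).$$

The posterior *contracts at $\theta_0$ at rate $\epsilon_n$* if $Q_n(\theta_0,M_n\epsilon_n)\to1$ for every $M_n\to\infty$. In that case there is a fixed $M$ with $Q_n(\theta_0,M\epsilon_n)\ge1/2$ for all large $n$.

A *price function* is a concave, increasing, unbounded function $L:[0,\infty)\to[0,\infty)$ with $L(0)=0$ and right derivative $L'(0)<1$. We associate with it

$$v(t)=\exp\int_1^t\frac{1-L'(s)}{L(s)}\,ds,\qquad \Phi(t)=L(t)v(t).$$

Since $c/t\le(\log v)'(t)\le1/L(t)$ almost everywhere, $v$ is an increasing bijection of $(0,\infty)$. Differentiation gives

$$\Phi(t)=\int_0^tv(s)\,ds,\qquad(\log\Phi)'=1/L.\tag{2}$$

As $t\to\infty$, we have $\Phi(t)/t\to\infty$, while $\log v(t)$ and $\log\Phi(t)$ are $o(t)$. Also $v(t+O(1))\sim v(t)$ and $\Phi(t+O(1))\sim\Phi(t)$. By concavity, $L(t')\sim L(t)$ whenever $t'\sim t$.

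## 3. Prior specification and main results

All proofs are given in the supplement that follows Section 4.

A *profile* is a nonincreasing function $g:(0,\infty)\to[0,\infty)$ with $0<G=\int g<\infty$. Write $g_a(x)=a^{-1}g(x/a)$. For any probability measure $H$ on $(0,\infty)$, consider

$$\Pi=\int\Pi_a\,dH(a),\qquad\Pi_a=\bigotimes_{i\ge1}N\big(0,g_a(i)\big).\tag{3}$$

Neither $g$ nor $H$ depends on $n$. For a price function $L$, define

$$g_L(x)=\exp\{-v^{-1}(x)\},\qquad r_n^2=\{(2\beta+1)B\}^{1/(2\beta+1)}\left\{\frac{L(\gamma\log n)}n\right\}^{2\beta/(2\beta+1)}.\tag{4}$$

The function $g_L$ is a profile, since $\int g_L=\int_0^\infty v(s)e^{-s}ds<\infty$. Three examples are:

| $L(t)$ | $g_L(x)$ | $v(\log n)$ |
|---|---|---|
| $t/(1+\kappa)$, $\kappa>0$ | $\exp(-x^{1/\kappa})$ | $(\log n)^\kappa$ |
| $\min(t/2,\sqrt t)$ | $\exp\{-(\tfrac14+o(1))\log^2x\}$ | $\exp\{(2+o(1))\sqrt{\log n}\}$ |
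| $\log(1+t/2)$ | $x^{-(1+o(1))\log\log x}$ | $n^{(1+o(1))/\log\log n}$ |

For the upper bound only, we assume that $H$ has a density $h$ such that, for all large $a$,

$$C_1\exp(-D_1a\log^qa)\le h(a)\le C_2\exp(-D_2a).\tag{5}$$

Here $C_1,C_2,D_1,D_2>0$, and $q\ge0$ satisfies $t^q=o(\Phi(t))$. Gamma densities qualify for every $L$.

**Theorem 3.1.** *Let $L$ be a price function, let $g=g_L$, and assume (5).*

*(i) For all $\beta,B,\eta>0$,*
$$\inf_{\theta_0\in\Theta_\beta(B)}Q_n\big(\theta_0,(1+\eta)r_n\big)\to1.$$

*(ii) The posterior contracts at rate $\sqrt{v(\log n)/n}$ at every finitely supported $\theta_0$. If $H$ is supported in $[a_1,\infty)$ with $a_1>0$, the same holds whenever $\sum_i\theta_{0i}^2/g_L(i/a_1)<\infty$.*

To show that no other profile or hyperprior does better, we first observe that prior concentration is necessary for posterior contraction. For real $n>0$, put

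$$F_n(\theta_0)=-2\log\int e^{-n\|\theta-\theta_0\|^2/2}\,d\Pi(\theta).$$

The next lemma iterates the prior mass comparison of Barron, Schervish & Wasserman [11] and Castillo [12] over dyadic sample sizes.

**Lemma 3.1.** *Let $\Pi$ be any prior on $\ell_2$ that does not depend on $n$. If $Q_n(\theta_0,\epsilon_n)\ge1/2$ for all large integers $n$, then*

$$F_n(\theta_0)\le C\sum_{l=1}^{\lceil\log_2n\rceil}\big(1+2^l\epsilon_{2^l}^2\big),\qquad n\ge2.$$

Our main result needs no regularity of $g$ beyond the definition of a profile, and no condition on $H$.

**Theorem 3.2.** *Let $\Pi$ be any prior of the form (3), and let $L$ be a price function. Assume at least one of the following:*

*(a) the posterior contracts at some $\theta^*\ne0$ at rate $\sqrt{v(\log n)/n}$;*

*(b) $g(x)\le Cg_L(x/C)$ for some $C$ and all large $x$.*

*Then the following hold for all $\beta,B>0$.*

*(i) For every $\eta\in(0,1)$,*
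$$\liminf_{n\to\infty}\ \inf_{\theta_0\in\Theta_\beta(B)}Q_n\big(\theta_0,(1-\eta)r_n\big)=0.$$
*If $g=g_L$, the lower limit is a limit.*

*(ii) If $\zeta_n=o(r_n)$, the signals at which the posterior contracts at rate $\zeta_n$ form a meagre subset of $\Theta_\beta$.*

Thus $g_L$ is optimal among all priors satisfying (a), simultaneously on all Sobolev balls. Part (ii) shows that the loss also occurs at fixed signals, which is the setting of the theorems in [3].

For $L(t)=t/2$ we have $v(t)=t$, $\Phi(t)=t^2/2$ and $g_L(x)=e^{-x}$. Condition (5) then covers the hyperpriors of [3] with $q<2$.

**Corollary 3.1.** *Let*
$$r_n^2=\{(2\beta+1)B\}^{1/(2\beta+1)}\left\{\frac{\beta\log n}{(2\beta+1)n}\right\}^{2\beta/(2\beta+1)}.$$
*For the exponential-variance prior with a hyperprior satisfying (5) with $q<2$,*
$$\lim_{n\to\infty}\ \inf_{\theta_0\in\Theta_\beta(B)}Q_n(\theta_0,Mr_n)=\begin{cases}1,&M>1,\\0,&0<M<1.\end{cases}$$
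*The second limit holds for every hyperprior. Along a subsequence, it also holds for every prior (3) whose posterior contracts at rate $\sqrt{\log n/n}$ at some nonzero signal.*

The rate $\sqrt{\log n/n}$ is the minimax rate on analytic ellipsoids $\{\sum_ie^{i/a_1}\theta_i^2\le B\}$. So a prior (3) can improve on the Sobolev constant of [3] only by giving up this rate at every nonzero signal. The next result says how much can be gained by doing so.

**Corollary 3.2.** *(i) Suppose that, for some $\beta$, the posterior from a prior (3) contracts at rate $n^{-\beta/(2\beta+1)}$ at every point of $\Theta_\beta$. Then for every $\theta^*\ne0$ there is $c>0$ such that it does not contract at $\theta^*$ at rate $n^{c-1/2}$. In particular, no prior (3) attains the minimax rate for all $\beta$.*

*(ii) For every sequence $\omega_n\to\infty$ there is a profile for which, with any gamma hyperprior, the posterior contracts at rate $\omega_nn^{-\beta/(2\beta+1)}$ uniformly on $\Theta_\beta(B)$, for all $\beta,B>0$.*

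The proof of Theorem 3.2 is organized around the function

$$V(t)=\int_0^\infty\log\{1+e^tg(x)\}\,dx.$$

With $t=\log(n/a)$, the prior $\Pi_a$ fits about $aV'(t)$ coordinates, and its marginal likelihood charges a penalty of about $aV(t)$. The penalty per coordinate is therefore $V/V'$. Fast contraction at one signal makes $V$ grow slowly, which makes $V/V'$ large. The posterior then discards signals well above the noise level. Two auxiliary lemmas make this precise for priors of the form (3).

**Lemma 3.2.** *If $F_n(\theta^*)=O(\Phi(\log n))$ for some $\theta^*\ne0$, then*
$$\limsup_{t\to\infty}\frac{\log V(t)}{\log\Phi(t)}\le1.\tag{6}$$

**Lemma 3.3.** *Assume (6). Fix $\beta,B>0$, $\eta\in(0,1)$ and a finitely supported $\theta^\circ$ with $F_n(\theta^\circ)=o(nr_n^2)$. Then*
$$\liminf_{n\to\infty}\ \inf_{\Delta\in\Theta_\beta(B)}Q_n\big(\theta^\circ+\Delta,(1-\eta)r_n\big)=0.$$
*If $V/V'\sim L$, the lower limit is a limit.*

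### 3.1. Extension to rescaled Gaussian process priors

Identify $L_2[0,1]$ with $\ell_2$ through the trigonometric basis in its usual order. Given a profile $g$, let $Y$ be the centered stationary Gaussian process with

$$\mathbb E\,Y_sY_0=\int_0^\infty\cos(\pi sx)g(x)\,dx.$$

This covers every nonzero spectral density that is nonincreasing in the absolute frequency, including those of the Matérn and squared exponential kernels. The profile $e^{-x}$ gives the kernel $(1+\pi^2s^2)^{-1}$.

**Theorem 3.3.** *In (3), replace $\Pi_a$ by the law of $(Y_{as})_{s\in[0,1]}$. Then Theorem 3.2 and Corollary 3.2(i) remain valid, provided that the condition $\theta^*\ne0$ is replaced by the condition that $\theta^*$ is not almost everywhere equal to a polynomial.*

The spectral densities in [7, Theorem 3.1] are monotone and have an exponential moment. In dimension one they therefore satisfy (b) with $L(t)=t/2$. Hence the factor $(\log n)^{\beta/(2\beta+1)}$ is necessary for all of these kernels and all hyperpriors. This proves the conjecture of [7] in its version for Sobolev signals in one-dimensional white noise.

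## 4. Discussion

We have determined how far the adaptive rate of [3] can be improved within the class (3). The hyperprior cannot reduce the logarithmic exponent below $\beta/(2\beta+1)$. A different profile can make the loss grow arbitrarily slowly, at a quantified cost for smooth signals, but cannot remove it at every smoothness level.

The results do not cover nonmonotone profiles, a separately randomized amplitude, or hyperpriors depending on $n$. For the processes of Section 3.1 we have proved only lower bounds, and we do not claim that the trade-off is attained there.

## Supplement: proofs

### S1. Common tools

Put
$$\rho=L(\gamma\log n),\qquad K=\{(2\beta+1)Bn/\rho\}^{1/(2\beta+1)},\qquad N=\rho K=nr_n^2.$$
Then $N=(2\beta+1)BnK^{-2\beta}$, and both $K$ and $N$ are $n^{1-\gamma+o(1)}$.

The function $V$ is positive, increasing and convex. Both $e^{-t}V(t)$ and $e^{-t}V'(t)$ decrease strictly from $G$ to $0$. Consequently

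$$\Lambda_a(\lambda):=\int_0^\infty\log(1+\lambda g_a)=aV\Big(\log\frac\lambda a\Big),\qquad\nu_a(\lambda):=\int_0^\infty\frac{\lambda g_a}{1+\lambda g_a}=aV'\Big(\log\frac\lambda a\Big)$$

are increasing in $a$.

Let $\Sigma_a$ be the covariance operator of $\Pi_a$, and set
$$\sigma_a^2(\psi)=\langle\psi,\Sigma_a\psi\rangle,\qquad J_a(\lambda)=\log\det(I+\lambda\Sigma_a),\qquad b_a=\langle\theta_0,(\Sigma_a+I/n)^{-1}\theta_0\rangle.$$
Gaussian integration gives

$$e^{-F_n(\theta_0)/2}=\int e^{-T_a/2}\,dH(a),\qquad T_a=J_a(n)+b_a.\tag{7}$$

In particular $F_n(0)\le F_n(\theta_0)$. For the prior (3), comparison of a sum with an integral, together with Jensen's inequality on $(0,1)$, gives

$$\Lambda_a(\lambda)-\log(1+G\lambda)\le J_a(\lambda)\le\Lambda_a(\lambda).\tag{8}$$

If $g=g_L$, then $V'(t)=\mathbb E\,v(t+\xi)$, where $\xi$ is standard logistic and $v=0$ on $(-\infty,0]$. The ratio $v(t+\xi)/v(t)$ tends to one, and it is at most $e^{|\xi|/2}$ once $L(t)\ge2$. Dominated convergence and integration yield

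$$V'\sim v,\qquad V\sim\Phi\qquad\text{when }g=g_L.\tag{9}$$

Finally, for a Borel set $A$, an event $E$ and $x,\epsilon>0$, we have the standard bound

$$\mathbb E_{\theta_0}\Pi(A\mid X)\le e^{-x^2/2}+P_{\theta_0}(E^c)+\frac{e^{n\epsilon^2/2+x\sqrt n\,\epsilon}}{\Pi(\|\theta-\theta_0\|\le\epsilon)}\int_AP_\theta(E)\,d\Pi(\theta).\tag{10}$$

To prove it, restrict $\int(dP_\theta/dP_{\theta_0})\,d\Pi$ to the ball of radius $\epsilon$ and apply Jensen's inequality. The logarithm of this integral is at least $\log\Pi(\|\theta-\theta_0\|\le\epsilon)-n\epsilon^2/2$ plus a centered normal variable of variance at most $n\epsilon^2$. The numerator in Bayes' formula is handled by Fubini's theorem.

### S2. Proof of Theorem 3.1

Fix $\delta\in(0,1/2)$ and put $\bar a=n^{1-\gamma/2}$. For part (ii), any fixed $\beta$ can be used here.

*Step 1: the marginal likelihood.* Let $w_i=ng_a(i)/(1+ng_a(i))$. Then $b_a=n\sum(1-w_i)\theta_{0i}^2$ and $\sum w_i\le\nu_a(n)$. The marginal likelihood ratio $m_a=\int(dP_\theta/dP_{\theta_0})\,d\Pi_a$ satisfies

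$$-2\log m_a=T_a+2\sqrt n\sum_i(1-w_i)\theta_{0i}Z_i-\sum_iw_iZ_i^2.$$

As in the theory of ordered linear smoothers [13], monotonicity of the weights controls the noise for all $a$ at once. Define

$$S=\sup_k\frac1k\sum_{i\le k}Z_i^2,\qquad R=\sup_k\Big\{2\sqrt n\,\Big|\sum_{i\ge k}\theta_{0i}Z_i\Big|-\delta n\sum_{i\ge k}\theta_{0i}^2\Big\}.$$

The variable $S$ is almost surely finite. The tail sums are values of a Brownian motion, so $P(R>x)\le2e^{-\delta x/2}$. Since $w_i$ decreases to zero, summation by parts gives

$$\sum_iw_iZ_i^2\le S\nu_a(n),\qquad2\sqrt n\,\Big|\sum_i(1-w_i)\theta_{0i}Z_i\Big|\le\delta b_a+R.$$

By (9), $V'/V\to0$. Hence (8) gives, uniformly for $a\le\bar a$,

$$\nu_a(n)=o(1)\{J_a(n)+\log n\}.\tag{11}$$

Thus, with probability tending to one uniformly in $\theta_0$,

$$|2\log m_a+T_a|\le\delta T_a+\log n\qquad\text{for all }a\le\bar a.\tag{12}$$

*Step 2: localization.* Suppose that a deterministic set $\mathcal A\subset(0,\bar a]$ and a number $T^*$ satisfy

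$$\sup_{a\in\mathcal A}T_a\le T^*,\qquad\log\frac n{H(\mathcal A)}=o(T^*),\qquad T^*=o(\bar a).\tag{13}$$

On the event (12), $\int m_a\,dH\ge\exp\{-(1+\delta+o(1))T^*/2\}$. On the same event, every $a\le\bar a$ with $T_a>(1+4\delta)T^*$ has
$$m_a\le\exp\{-((1-\delta)(1+4\delta)-o(1))T^*/2\},$$
and $(1-\delta)(1+4\delta)>1+\delta$. Moreover, $\mathbb E_{\theta_0}\int_{a>\bar a}m_a\,dH\le Ce^{-D_2\bar a}$. Therefore

$$\mathbb E_{\theta_0}\Pi\big(a\le\bar a,\ T_a\le(1+4\delta)T^*\mid X\big)\to1.\tag{14}$$

Given $a$ and $X$, a posterior draw is $\theta_i=w_iX_i+\sqrt{w_i/n}\,Z_i'$, with new independent standard normal variables $Z_i'$. Define $S'$ from $Z'$ as $S$ was defined from $Z$. Then

$$\sqrt n\,\|\theta-\theta_0\|\le\Big\{n\sum_i(1-w_i)^2\theta_{0i}^2\Big\}^{1/2}+(\sqrt S+\sqrt{S'})\sqrt{\nu_a(n)}.\tag{15}$$

The first term on the right is at most $\sqrt{b_a}$.

*Step 3: part (i).* Let $\theta_0\in\Theta_\beta(B)$. There is $k\in[0,K]$ with

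$$\rho k+n\sum_{i>k}\theta_{0i}^2\le N.\tag{16}$$

Indeed, the average of the left side against the density $2\beta k^{2\beta-1}K^{-2\beta}$ is at most $\gamma N+nBK^{-2\beta}=N$.

Put $t=\log(n/a)$ and $x_a=av(t)$. For large $n$, the derivative of $\log x_a$ with respect to $\log a$ lies in $[1/2,1]$ on $(0,\bar a]$, and $x_{\bar a}/K\to\infty$. Hence
$$\mathcal A=\{a\le\bar a:\ k+\delta K\le x_a\le k+2\delta K\}$$
is an interval whose endpoints have ratio at least $1+\delta/2$. On it, $t\sim\gamma\log n$ and $a\asymp K/v(t)\to\infty$. By (5), evaluating $t$ at the right endpoint,
$$\log\frac1{H(\mathcal A)}\le\frac{CKt^q}{v(t)}=CKL(t)\frac{t^q}{\Phi(t)}=o(N).$$
By (8) and (9), for $a\in\mathcal A$,
$$J_a(n)\le(1+o(1))x_aL(t)\le\rho k+2\delta N+o(N).$$
Also
$$b_a\le n\sum_{i>k}\theta_{0i}^2+N\max_{1\le i\le k}\frac{(K/i)^{2\beta}}{ng_a(i)}.$$

We claim that the maximum tends to zero. Write $i=av(s)$, so that $ng_a(i)=e^{t-s}$, and fix $s_0$ with $L(s_0)\ge4\beta$.

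- If $s\le s_0$, the ratio is at most $e^{s_0}K^{2\beta}a/n\le Ca/N\to0$.
- If $s>s_0$, then $K/i\le\delta^{-1}v(t)/v(s)\le\delta^{-1}e^{(t-s)/(4\beta)}$, so the ratio is at most $\delta^{-2\beta}e^{-(t-s)/2}$. Here $t-s\to\infty$ uniformly, because $v(t)/v(s)=x_a/i\ge1+\delta$ while $v(t-O(1))\sim v(t)$.

Together with (16), these bounds give (13) with $T^*=(1+3\delta)N$, uniformly over the ball. By (11), (14) and (15),
$$\|\theta-\theta_0\|\le\big\{\sqrt{(1+4\delta)(1+3\delta)}+o_P(1)\big\}r_n$$
under the joint law of the data and the posterior draw. Taking $\delta$ small proves (i).

*Step 4: part (ii).* Take for $\mathcal A$ a fixed compact interval of positive $H$-mass, contained in $[a_1,\infty)$ in the second case. On it, $b_a\le\sum\theta_{0i}^2/g_a(i)\le C$. So (13) holds with $T^*=C\Phi(\log n)$.

By (8), (9) and the monotonicity of $\Lambda_a$, the event in (14) forces $a\le a_2$ for a constant $a_2$. Hence $\nu_a(n)\le\nu_{a_2}(n)=O(v(\log n))$.

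It remains to bound the first term in (15). If $\theta_0$ is finitely supported, then $1-w_i\le b_a/(n\theta_{0i}^2)$ on its support, so the square of that term is at most $Cb_a^2/n\to0$. In the second case, $b_a\le a_2\sum\theta_{0i}^2/g_L(i/a_1)$ for all $a\in[a_1,a_2]$. ∎

### S3. Proof of Lemma 3.1

Let $p_l=\Pi(\|\theta-\theta_0\|\le\epsilon_{2^l})$, which is positive for large $l$. Apply (10) with $n=2^{l+1}$, $\epsilon=\epsilon_{2^l}$ and $x=2$. Take $E$ to be the whole sample space and $A$ to be the ball of radius $\epsilon_{2^{l+1}}$ about $\theta_0$. Since $e^{-2}<1/4$, for large $l$ we obtain
$$\log(p_l/p_{l+1})\le C(1+2^l\epsilon_{2^l}^2).$$
Sum over $l$ and use $F_{2^j}(\theta_0)\le2^j\epsilon_{2^j}^2-2\log p_j$. The result follows because $F_n$ is nondecreasing in $n$. ∎

### S4. Proof of Lemma 3.2

For use in Theorem 3.3, we list the only properties of the centered Gaussian measures $\Pi_a$ needed in Lemmas 3.2 and 3.3.

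**(P1)** $J_a(\lambda)\ge\Lambda_a(\lambda)-\log(1+G\lambda)$ for all $a,\lambda>0$.

**(P2)** For each $\delta>0$ there are $\psi\in\ell_2$ with $\langle\psi,\theta^*\rangle\ne0$ and a constant $C$ such that $\sigma_a^2(\psi)\le C\{z^{1/\delta}+g_a(z)\}$ for all $a>0$ and $z\in(0,1]$.

**(P3)** For each fixed $m\ge2$ there are vectors $u_1,\dots,u_{m-1}$, depending on $n$, such that
$$\langle u_j,u_l\rangle\to1\{j=l\},\qquad\Big\|\sum_ju_j\Big\|_\beta^2\sim\sum_j(jK/m)^{2\beta},\qquad\langle u_j,e_i\rangle=o(n^{-1/2})\ \text{ for fixed }i,$$
and, uniformly in $a$,
$$\sigma_a^2(u_j)\le2g_a(jK/m-\sqrt K)+o(1/n).$$

For the prior (3), (P1) is part of (8). In (P2) take $\psi=e_i$ with $\theta_i^*\ne0$. In (P3) take $u_j=e_{\lceil jK/m\rceil}$.

We now prove the lemma. The difficulty is that the bandwidth used to approximate $\theta^*$ is unknown and may tend to zero. We derive two inequalities from which it can be eliminated.

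Fix $\delta>0$ and let $n=e^t$ be large. By (7) with $\theta_0=\theta^*$, some $a$ satisfies $J_a(n)+b_a\le C\Phi(t)$. Since $t=o(\Phi(t))$, (P1) gives

$$\Lambda_a(e^t)\le C\Phi(t).\tag{17}$$

For $\psi$ as in (P2), the Cauchy–Schwarz inequality gives $\langle\psi,\theta^*\rangle^2\le b_a\{\sigma_a^2(\psi)+\|\psi\|^2/n\}$. As $\Phi(t)=o(n)$, it follows that $\sigma_a^2(\psi)\ge c/\Phi(t)$. Take $z$ to be a sufficiently small constant multiple of $\Phi(t)^{-\delta}$. Then (P2) yields $g_a(z)\ge c/\Phi(t)$, and so

$$\Lambda_a(\Phi(t))\ge z\log\{1+\Phi(t)g_a(z)\}\ge c\,\Phi(t)^{-\delta}.\tag{18}$$

The function $y(s)=s-\log V(s)$ is an increasing bijection from $\mathbb R$ onto $(-\log G,\infty)$. Define the increasing function $\Psi$ by $\Psi(y(s))=\log V(s)$. The inverse of $y(\cdot)$ is then $y\mapsto y+\Psi(y)$. With $\varphi=\log\Phi(t)$, inequalities (17) and (18) read
$$y(t-\log a)\ge y_2:=t-\varphi-C,\qquad y(\varphi-\log a)\le y_1:=(1+\delta)\varphi+C.$$
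Thus $t-\log a\ge y_2+\Psi(y_2)$ and $\varphi-\log a\le y_1+\Psi(y_1)$. Subtracting,

$$\Psi(y_2)\le\Psi(y_1)+y_1+C.\tag{19}$$

As $t\to\infty$, $y_2\sim t$ takes all large values, while $y_1\to\infty$ and $y_1=o(t)$. We use (19) three times. First, it gives $\Psi(y)\le\Psi(y/2)+y$ for large $y$, hence $\Psi(y)=O(y)$. Inserting this in (19) gives $\Psi(y)=o(y)$. Inserting that in turn gives
$$\Psi(y_2)\le(1+\delta+o(1))\varphi.$$

Now either $\log V(t)\le\varphi+C$, or $y(t)\le y_2$. In the latter case $\log V(t)=\Psi(y(t))\le\Psi(y_2)$. Since $\delta$ was arbitrary, (6) follows. ∎

### S5. Proof of Lemma 3.3

We need one Gaussian inequality. For $d\in\ell_2$, $y\in\mathbb R$ and $\lambda>0$,

$$-2\log\int\exp\Big\{-\frac\lambda2\|\theta-\theta^\circ\|^2-\frac n2(\langle\theta,d\rangle-y)^2\Big\}\,d\Pi_a\ \ge\ J_a(\lambda)+\frac{y^2}{\sigma_a^2(d)+1/n}.\tag{20}$$

To see this, write $\theta=\Sigma_a^{1/2}\xi$ with $\xi$ standard Gaussian, and denote the exponent by $-p(\xi)/2$. Completing the square shows that the left side equals
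$$\log\det(I+M)+\min_x\{\|x\|^2+p(x)\},$$
where $M\succeq\lambda\Sigma_a$ is the quadratic part of $p$. Dropping the first term of $p$ from the minimum gives (20).

Choose $\delta\in(0,1)$ and an integer $m\ge2$ with $(1-\delta)(1-1/m)>(1-\eta)^2$. Put
$$\lambda=n/\sqrt\rho,\qquad\mu=n\sqrt\rho,\qquad k_a=\nu_a(\mu).$$

*Step 1: choice of sample sizes.* There is a sequence $t\to\infty$ along which $V(t)/V'(t)\ge(1-o(1))L(t)$. Otherwise $(\log V)'\ge(1+c)/L$ eventually, contradicting (2) and (6).

The sequence $K/\mu$ tends to zero, and the ratio of its consecutive terms tends to one. We can therefore pair these values of $t$ with integers $n\to\infty$ so that
$$e^{-t}V'(t)\sim\frac K{2m\mu}.$$
If $V/V'\sim L$, every large $n$ can be used. All limits below are taken along these pairs.

Since $V'(t)\ge V'(0)>0$, we have $t\ge(1-o(1))\gamma\log n$. Hence $V(t)\ge(1-o(1))\rho V'(t)$. Set $a_0=\mu e^{-t}$, so that $k_{a_0}=a_0V'(t)\sim K/(2m)$.

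*Step 2: the penalty.* We claim that, uniformly for $a\ge a_0$,

$$J_a(\lambda)\ge\rho\min(k_a,K)-o(N).\tag{21}$$

For $a\in[a_0,2ma_0]$ we have $\log(\lambda/a)=t-s$ with $0\le s\le\log(2m\rho)=o(\rho)$. By convexity,
$$\Lambda_a(\lambda)\ge a\{V(t)-sV'(t)\}\ge(1-o(1))\rho\,aV'(t),\qquad k_a\le aV'(t).$$
At $a=2ma_0$ this lower bound on $\Lambda_a(\lambda)$ is $(1-o(1))N$, and it persists for larger $a$ by monotonicity. Now (P1) gives (21).

*Step 3: the signal.* With $u_j$ as in (P3), define
$$\Delta_j=\Big\{\frac{(1-\delta)N}{nm}\Big\}^{1/2}\sum_{l=j}^{m-1}u_l,\qquad d_j=\frac{\Delta_j}{\|\Delta_j\|}\qquad(1\le j<m),$$
and put $\Delta_m=d_m=0$. Let $\Delta=\Delta_1$ and $\theta_0=\theta^\circ+\Delta$. Since $m^{-1}\sum_{j<m}(j/m)^{2\beta}\le1/(2\beta+1)$, we have $\|\Delta\|_\beta^2\le(1-\delta+o(1))B$. So $\Delta\in\Theta_\beta(B)$ eventually. Also

$$n\|\Delta_j\|^2=(1-\delta)(1-j/m)N+o(N),\qquad\langle\theta_0,d_j\rangle=\|\Delta_j\|+o(n^{-1/2}).\tag{22}$$

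Let $j(a)$ be the least $j\in\{1,\dots,m-1\}$ with $jK/m>(1+\delta)k_a$, and let $j(a)=m$ if there is none. Monotonicity of $g$ gives $k_a\ge x\mu g_a(x)/(1+\mu g_a(x))$, that is,
$$\mu g_a(x)\le\frac{k_a}{x-k_a}\qquad(x>k_a).$$
For $j(a)\le l<m$ and large $n$, the point $x=lK/m-\sqrt K$ is at least $(1+\delta/2)k_a$. Thus $g_a(x)\le2/(\delta\mu)=o(1/n)$. By (P3) and the triangle inequality for $\sigma_a$,

$$\sup_a\sigma_a^2(d_{j(a)})=o(1/n).\tag{23}$$

*Step 4: the numerator.* Define
$$A=\{\|\theta-\theta_0\|\le(1-\eta)r_n\},\qquad E=\Big\{\max_j\sqrt n\,|\langle X-\theta_0,d_j\rangle|\le N^{1/4}\Big\}.$$
Then $P_{\theta_0}(E)\to1$. For $\theta\in A$ and every $j$, the Gaussian tail bound gives
$$P_\theta(E)\le\exp\Big\{-\frac n2\langle\theta-\theta_0,d_j\rangle^2+N^{3/4}\Big\}.$$
On $A$ we also have $\lambda\|\theta-\theta^\circ\|^2\le4N/\sqrt\rho=o(N)$. Apply (20) with $d=d_{j(a)}$ and $y=\langle\theta_0,d\rangle$. By (22) and (23), uniformly in $a$,
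$$-2\log\int_AP_\theta(E)\,d\Pi_a\ge J_a(\lambda)+n\|\Delta_{j(a)}\|^2-o(N).$$
The definition of $j(a)$ gives $(j(a)-1)K/m\le(1+\delta)\min(k_a,K)$. Hence
$$n\|\Delta\|^2-n\|\Delta_{j(a)}\|^2\le(1-\delta^2)\rho\min(k_a,K)+o(N).$$
For $a\ge a_0$ we have $k_a\ge(1-o(1))K/(2m)$. Combining the last two displays with (21),

$$-2\log\int_AP_\theta(E)\,d\Pi_a\ge n\|\Delta\|^2+\frac{\delta^2N}{2m}-o(N).\tag{24}$$

For $a<a_0$ we have $j(a)=1$ when $n$ is large. By (22) and the choice of $\delta$ and $m$, every $\theta\in A$ satisfies $\langle\theta,d_1\rangle\ge cr_n$. So (23) gives $\Pi_a(A)\le e^{-N}$ eventually. Thus (24) holds uniformly for all $a>0$, and it therefore holds with $\Pi$ in place of $\Pi_a$.

*Step 5: the denominator.* Let $ns_n^2=F_n(\theta^\circ)+2\log2=o(N)$. Splitting the integral that defines $F_n$ at radius $s_n$ gives
$$\Pi(\|\theta-\theta^\circ\|\le s_n)\ge\tfrac12e^{-F_n(\theta^\circ)/2}=e^{-o(N)}.$$
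Use (10) with $\epsilon=\|\Delta\|+s_n$ and $x=N^{1/4}$. The factor in front of the integral is at most $\exp\{n\|\Delta\|^2/2+o(N)\}$. By (24), $\mathbb E_{\theta_0}\Pi(A\mid X)\to0$. ∎

### S6. Proofs of Theorem 3.2 and the corollaries

*Proof of Theorem 3.2.* Under (a), Lemma 3.1 and (2) give $F_n(\theta^*)=O(\Phi(\log n))$. This is the only use of (a). Lemma 3.2 then gives (6), and $F_n(0)\le F_n(\theta^*)=n^{o(1)}$.

Under (b), a bounded range of $x$ contributes $O(t)$ to $V(t)$, by Jensen's inequality. The remaining range contributes $O(\Phi(t))$, by (9). So (6) holds again. Choose $a_1$ with $H((0,a_1])>0$. By (7) and (8), $F_n(0)\le\Lambda_{a_1}(n)+C=n^{o(1)}$.

In either case, Lemma 3.3 with $\theta^\circ=0$ proves (i). When $g=g_L$, (9) gives $V/V'\sim L$, so the full limit holds.

For (ii), put $\zeta_n'=\sqrt{\zeta_nr_n}$ and
$$\mathcal C_k=\{\theta_0\in\Theta_\beta:\ Q_n(\theta_0,\zeta_n')\ge1/2\text{ for all }n\ge k\}.$$
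Every signal of $\Theta_\beta$ at which the posterior contracts at rate $\zeta_n$ lies in some $\mathcal C_k$. The map $\theta_0\mapsto P_{\theta_0}$ is continuous in total variation, and the balls defining $Q_n$ are closed. Hence $Q_n(\cdot,\epsilon)$ is upper semicontinuous and $\mathcal C_k$ is closed.

Suppose that $\mathcal C_k$ has an interior point. Then it contains $\theta^\circ+\Theta_\beta(B')$ for some finitely supported $\theta^\circ$ and some $B'>0$. Since $n\zeta_n'^2=o(N)$ and $N$ grows geometrically along $n=2^l$, Lemma 3.1 gives $F_n(\theta^\circ)=o(N)$. Lemma 3.3 with radius $B'$ now contradicts the inclusion. So each $\mathcal C_k$ is nowhere dense. ∎

Corollary 3.1 is the case $L(t)=t/2$ of Theorems 3.1 and 3.2.

*Proof of Corollary 3.2.* Every function $f(t)\to\infty$ eventually dominates a price function. To construct one, choose $0=t_0<t_1<\cdots$ with increasing gaps, $t_1\ge2$, and $f\ge j+1$ on $[t_j,\infty)$ for $j\ge1$. Then interpolate $L(t_j)=j$ linearly. Part (ii) follows from Theorem 3.1(i) by taking $f(t)=\inf_{n\ge e^t}\omega_n$.

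For (i), suppose that the posterior contracts at some $\theta^*\ne0$ at rate $n^{c-1/2}$ for every $c>0$. By Lemma 3.1, $u(t)=\log\{2+F_{e^t}(\theta^*)\}$ is $o(t)$. Choose a price function with $L(t)\le t/(2u(t))$ eventually. By (2),
$$\log\Phi(t)\ge\log\Phi(1)+(t-1)/L(t)\ge u(t)-C.$$
Thus $F_n(\theta^*)=O(\Phi(\log n))$, and the proof of Theorem 3.2 applies. Since $n^{-\beta/(2\beta+1)}=o(r_n)$, the minimax rate holds only on a meagre subset of $\Theta_\beta$. By Baire's theorem, this contradicts the hypothesis. The last assertion follows by taking $\theta^*=e_2$, which belongs to every $\Theta_\beta$. ∎

### S7. Proof of Theorem 3.3

It suffices to verify (P1)–(P3) and to show that $F_n(0)=n^{o(1)}$ under (b). The rest of S3–S6 is unchanged; note that $e_2$ is not a polynomial.

For real $\psi\in L_2[0,1]$, put $\hat\psi(x)=\int_0^1\psi(s)e^{-\mathrm i\pi xs}ds$. Then

$$\int_0^\infty|\hat\psi|^2=\|\psi\|^2,\qquad\sigma_a^2(\psi)=\int_0^\infty|\hat\psi|^2g_a.\tag{25}$$

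*(P1).* We use Berezin's convexity argument [14]. Let $(\psi_l)$ be a real orthonormal eigenbasis of $\Sigma_a$. By (25) and Jensen's inequality,
$$\log\{1+\lambda\sigma_a^2(\psi_l)\}\ge\int_0^\infty|\hat\psi_l|^2\log(1+\lambda g_a).$$
Parseval's identity gives $\sum_l|\hat\psi_l(x)|^2=1$ for each $x$. Summing over $l$ yields $J_a(\lambda)\ge\Lambda_a(\lambda)$.

*(P2).* Choose an integer $M\ge1/(2\delta)$. Let $\psi$ be $\theta^*$ minus its projection on the polynomials of degree less than $M$. Then $\langle\psi,\theta^*\rangle=\|\psi\|^2>0$, and Taylor's formula gives $|\hat\psi(x)|\le Cx^M$. Splitting the second integral in (25) at $z$,
$$\sigma_a^2(\psi)\le CGz^{2M}+\|\psi\|^2g_a(z).$$

*(P3).* Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and put
$$u_j(s)=\sqrt2\,\chi(s)\cos(\pi jKs/m).$$
Then $\|u_j\|\to1$. For every $M$, integration by parts gives
$$|\hat u_j(x)|\le C_M(1+|x-jK/m|)^{-M}\quad(x\ge0),\qquad|\langle u_j,e_i\rangle|\le C_M(1+|i-jK/m|)^{-M}.$$
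So the coefficients with $|i-jK/m|>\sqrt K$ contribute less than any negative power of $n$ to $\|u_j\|$ and to $\|u_j\|_\beta$. This proves the first three assertions of (P3). Splitting (25) at $jK/m-\sqrt K$ gives
$$\sigma_a^2(u_j)\le\|u_j\|^2g_a(jK/m-\sqrt K)+C_M^2GK^{-M},$$
which is the last assertion when $M$ is large.

Finally, assume (b). Since $v^{-1}(x)/\log x\to\infty$, the profile $g$ has moments of all orders. Choose $a_1$ with $H((0,a_1])>0$. For each $M$, the $M$th derivative of $s\mapsto Y_{as}$ has bounded expected squared $L_2$ norm, uniformly for $a\le a_1$. Approximation by piecewise polynomials of degree less than $M$ on $k$ equal intervals therefore has mean squared error at most $C_Mk^{-2M}$.

This also bounds the sum of the eigenvalues of $\Sigma_a$ beyond the first $Mk$. As $\operatorname{tr}\Sigma_a=G$,
$$J_a(n)\le Mk\log(1+Gn)+C_Mnk^{-2M}.$$
Take $k=\lceil n^{1/(2M)}\rceil$. Since $M$ is arbitrary, (7) gives $F_n(0)=n^{o(1)}$. ∎

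## References

[1] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problemy Peredachi Informatsii* 16 (1980) 52–68.

[2] E. Belitser, S. Ghosal, Adaptive Bayesian inference on the mean of an infinite-dimensional normal distribution, *Annals of Statistics* 31 (2003) 536–559.

[3] D. Pati, A. Bhattacharya, Adaptive Bayesian inference in the Gaussian sequence model using exponential-variance priors, *Statistics & Probability Letters* 103 (2015) 100–104.

[4] D. Nieman, B. Szabó, H. van Zanten, Uncertainty quantification for sparse spectral variational approximations in Gaussian process regression, *Electronic Journal of Statistics* 17 (2023).

[5] C. Gao, H. H. Zhou, Rate exact Bayesian adaptation with modified block priors, *Annals of Statistics* 44 (2016) 318–345.

[6] M. Hoffmann, J. Rousseau, J. Schmidt-Hieber, On adaptive posterior concentration rates, *Annals of Statistics* 43 (2015) 2259–2295.

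[7] A. W. van der Vaart, J. H. van Zanten, Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth, *Annals of Statistics* 37 (2009) 2655–2675.

[8] I. Castillo, G. Kerkyacharian, D. Picard, Thomas Bayes' walk on manifolds, *Probability Theory and Related Fields* 158 (2014) 665–710.

[9] A. Hadji, B. Szabó, Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel?, *SIAM/ASA Journal on Uncertainty Quantification* 9 (2021) 185–230.

[10] B. T. Szabó, A. W. van der Vaart, J. H. van Zanten, Empirical Bayes scaling of Gaussian priors in the white noise model, *Electronic Journal of Statistics* 7 (2013) 991–1018.

[11] A. Barron, M. J. Schervish, L. Wasserman, The consistency of posterior distributions in nonparametric problems, *Annals of Statistics* 27 (1999) 536–561.

[12] I. Castillo, Lower bounds for posterior rates with Gaussian process priors, *Electronic Journal of Statistics* 2 (2008) 1281–1299.

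[13] A. Kneip, Ordered linear smoothers, *Annals of Statistics* 22 (1994) 835–866.

[14] F. A. Berezin, Covariant and contravariant symbols of operators, *Mathematics of the USSR-Izvestiya* 6 (1972) 1117–1151.
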